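\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\col}{{\rm col}}
\newcommand{\ii}{\mathrm{i}}

\title{\LARGE \bf An Inverse-Cube Delay Margin for Distributed Restarting\\
in Subnetwork Bilinear Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated primal-dual dynamics for two-subnetwork bilinear zero-sum games can be made robust by restarting local timers, which the agents coordinate by exchanging pulses. We ask how late these pulses may arrive. For $m$-strongly convex costs and a coupling matrix of norm at most $\kappa$, we identify a threshold $d^\star=c\,m/\kappa^3$, where $c$ is an explicit function of the restart parameters alone. As $\kappa\to\infty$, arbitrary per-link delays below $(1-o(1))d^\star$ preserve global exponential convergence on every connected network. A constant delay of $(1+o(1))d^\star$ makes the algorithm diverge on a quadratic game, already with two agents. We trace this fragility to the jump in the gain, and give an algorithm with the same nominal orbits that needs no pulses between the subnetworks.
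\end{abstract}

\section{INTRODUCTION}

In a two-subnetwork zero-sum game, two teams of agents seek a Nash equilibrium (NE) from local information \cite{gharesifard}. When the coupling is bilinear, primal-dual dynamics with vanishing damping reduce the duality gap at the rate $\mathcal O(1/t^2)$ \cite{lizeng}, and their trajectories converge \cite{hefang}. Vanishing damping is sensitive to disturbances, however, and the usual remedy is to restart the clock that drives it \cite{povedali}. In a network each agent has its own timer, and the timers are synchronized by reset pulses \cite{ochoa20,ochoa21}. Li, Pavel and Malikopoulos \cite{source} brought this design to subnetwork games, where the pulses must also pass between the opposing teams. They established structural robustness, and suggested that the mechanism could cope with delayed or dropped reset signals.

Structural robustness is qualitative, and gives no value for the admissible timing error. The closest evidence is a simulation in \cite[Example 2]{ochoa21}, in which uncoordinated resets slow down convergence without destroying it. Results on pulse-coupled oscillators, with or without delays \cite{javed,nishimura}, concern the timers and not the algorithm that they drive. Delayed gradients were studied in \cite{fujimoto26,dream}, whereas here all gradients and states are exact. Resonance has been found in learning dynamics whose environment varies in time \cite{fujimoto24,baelde}, whereas our game is fixed. In \cite{ochoa25}, restarting removes an instability of Nesterov's dynamics, whereas the instability below is created by the restarts.

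We determine how late the pulses of \cite{source} may be. Let the timers run from $T_0$ to $T$, let $r$ be the damping parameter, let the costs be smooth and $m$-strongly convex, and let the coupling matrix have norm at most $\kappa$. For large $\kappa$, the answer is
\begin{equation}\label{headline}
d^\star=\frac{r^4\,(T+T_0)}{T\,T_0\,(T^2+TT_0+T_0^2)}\cdot\frac{m}{\kappa^3}.
\end{equation}
We make three contributions.
a) On every connected network, arbitrary per-link delays up to $(1-\mathcal O(\kappa^{-1/2}))d^\star$ preserve global exponential convergence for all such games, quadratic or not. Although delays accumulate along paths, $d^\star$ does not involve the size or the topology of the network.
b) The exponent and the constant are sharp: a constant delay of $(1+\mathcal O(\kappa^{-1}))d^\star$ can cause exponential divergence. So can an offset of that size between free-running timers, and hence coordination is needed for stability and not only for speed. We know of no earlier timing margin, or proof of divergence due to timing errors, for distributed restarting.
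c) After a change of time variable that makes the gain constant, the two teams may restart independently.

\section{MATHEMATICAL PRELIMINARIES}

\emph{Notation:}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\col\{\cdot\}$ for stacked vectors, $\ii$ for the imaginary unit, and $\bar z$ for the complex conjugate. For a function on an interval, $\|\psi\|_{H^1}^2=\|\psi\|_{L^2}^2+\|\psi'\|_{L^2}^2$. Recall that $\sup|\psi|\le C\|\psi\|_{H^1}$, where $C$ depends only on a lower bound for the length of the interval.

\emph{Convex Analysis:}
For a differentiable convex $h$, the Bregman divergence $D_h(x,y)=h(x)-h(y)-\ip{\nabla h(y)}{x-y}$ satisfies $0\le D_h(x,y)\le\ip{\nabla h(x)-\nabla h(y)}{x-y}$.

\emph{Bernstein's Inequality:}
If $\varphi$ is a finite linear combination of functions $e^{\ii\lambda t}$ with $\lambda\in[-d,d]$, then $|\varphi'(0)|\le d\sup_{\mathbb R}|\varphi|$ \cite[Ch.~11]{boas}. The following consequence is familiar from the theory of banded matrices \cite{klotz}.

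\begin{lemma}\label{lem:bern}
Let $B=[H_{ij}]$ be a block matrix. Attach real numbers $\delta_i$ to its block rows and $\delta_j$ to its block columns, with $|\delta_i-\delta_j|\le d$ whenever $H_{ij}\ne0$. Then
$\big|\sum_{i,j}(\delta_i-\delta_j)u_i^\top H_{ij}v_j\big|\le d\,\|B\|\,|u|\,|v|$.
\end{lemma}

\emph{Proof:}
Apply Bernstein's inequality to $\varphi(t)=\sum_{i,j}e^{\ii t(\delta_i-\delta_j)}u_i^\top H_{ij}v_j$, which is bounded by $\|B\||u||v|$. $\hfill\square$

\emph{A Smoothing Filter:}
Let $I=[s_0,s_M]$ and $\kappa\ge1$. For $\varphi\in L^2(I)$, let $\hat\varphi$ be the unique solution of
\begin{equation}\label{filter}
\hat\varphi-\kappa\hat\varphi''=\varphi,\qquad \hat\varphi(s_0)=0,\qquad \hat\varphi'(s_M)=0 .
\end{equation}
The map $\varphi\mapsto\varphi-\hat\varphi$ is a finite-horizon version of a Zames--Falb multiplier \cite{zames}.

\begin{lemma}\label{lem:filter}
The map $\varphi\mapsto\hat\varphi$ is self-adjoint on $L^2(I)$, commutes with constant matrices, and satisfies
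\begin{equation}\label{filter1}
\|\hat\varphi\|_{L^2}^2+\kappa\|\hat\varphi'\|_{L^2}^2=\int_I\ip{\varphi}{\hat\varphi}.
\end{equation}
If $\varphi\in H^1(I)$ and $S$ is a constant skew-symmetric matrix, then
\begin{equation}\label{filter2}
\int_I\ip{\varphi'+S\varphi}{\varphi-\hat\varphi}\ge-\tfrac12|\varphi(s_0)|^2 .
\end{equation}
\end{lemma}

\emph{Proof:}
Commutation is clear. Integration by parts gives $\int\ip{\varphi}{\hat\psi}=\int\ip{\hat\varphi}{\hat\psi}+\kappa\int\ip{\hat\varphi'}{\hat\psi'}$. This proves self-adjointness and \eqref{filter1}, and shows that the term with $S$ in \eqref{filter2} vanishes. Finally, $\ip{\varphi'}{\varphi-\hat\varphi}$ is the derivative of $\frac12|\varphi-\hat\varphi|^2-\frac\kappa2|\hat\varphi'|^2$, which is nonnegative at $s_M$ and at most $\frac12|\varphi(s_0)|^2$ at $s_0$. $\hfill\square$

\section{PROBLEM STATEMENT}

Two undirected connected subnetworks have disjoint agent sets $\mathcal V_1,\mathcal V_2$ of sizes $n_1,n_2$ and Laplacians $\mathcal L_1,\mathcal L_2$. A nonempty set $\mathcal E_{\bowtie}$ of cross edges joins them into a network $\mathcal G$ with $N=n_1+n_2$ agents. Agent $i\in\mathcal V_1$ chooses $x_i\in\mathbb R^{p_1}$, and agent $j\in\mathcal V_2$ chooses $y_j\in\mathbb R^{p_2}$. With $\bm L_l=\mathcal L_l\otimes I_{p_l}$, the game is
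\begin{equation}\label{game}
\min_{\bm x}\max_{\bm y}\ \sum_if_i(x_i)+\bm x^\top B\bm y-\sum_jg_j(y_j)\qquad{\rm s.t.}\quad\bm L_1\bm x=0,\quad\bm L_2\bm y=0,
\end{equation}
where $B=[H_{ij}]$ and $H_{ij}=0$ unless $(i,j)\in\mathcal E_{\bowtie}$.

\begin{assumption}\label{ass}
Every $f_i$ and $g_j$ is $m$-strongly convex with an $\ell$-Lipschitz gradient, where $0<m\le\ell$, and $\|B\|\le\kappa$.
\end{assumption}

Let $\bm q=\col\{\bm x,\bm y\}$, $F(\bm q)=\sum_if_i(x_i)+\sum_jg_j(y_j)$, $L={\rm diag}\{\bm L_1,\bm L_2\}$ and $K=[0,B;-B^\top,0]$. Thus $K$ is skew-symmetric and $\|K\|\le\kappa$. The unique NE $\bm q^\star$ satisfies $L\bm q^\star=0$ and $\nabla F(\bm q^\star)+K\bm q^\star+L\bm w^\star=0$ for some $\bm w^\star$.

Fix $r\ge2$ and $T>T_0>0$, and put $P=T-T_0$. Agent $k$ has a timer $\tau_k\in[T_0,T]$ with $\dot\tau_k=1$. Let $a_k=\tau_k/r$, and let $A$ be block diagonal with blocks $a_kI$. With Euclidean generating functions, the flow of \cite{source} is
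\begin{equation}\label{flow}
\begin{aligned}
\dot{\bm q}&=A^{-1}(\bm p-\bm q),\qquad \dot{\bm w}=AL\bm p,\\
\dot{\bm p}&=-A\big[\nabla F(\bm q)+L\bm q+L\bm w+K\bm q+A^{\sigma}KA^{-\sigma}(\bm p-\bm q)\big].
\end{aligned}
\end{equation}
In the notation of \cite{source}, $\bm p=\col\{\bm u,\bm v\}$ and $\bm w=\col\{\bm\gamma,\bm\nu\}$. The multipliers $\bm\lambda,\bm\mu$ are averages of $\bm w$ that do not feed back, and are omitted.

\begin{remark}
In \cite{source}, an opponent's velocity is multiplied by the timers of the receiving subnetwork. We read this as each agent using its own timer, which is $\sigma=1$. We also treat $\sigma=0$, where the sender's timer is used. The two flows coincide when the timers agree.
\end{remark}

Only the timers jump. When $\tau_k=T$, agent $k$ \emph{fires}: it sets $\tau_k^+=T_0$ and sends a pulse to each neighbor in $\mathcal G$. Each agent has a threshold $\rho_k\in(0,P/N)$. On receiving a pulse, it fires if $\tau_k>T_0+\rho_k$, and sets $\tau_k^+=T_0$ without firing if $\tau_k<T_0+\rho_k$. At equality it may do either. This is the rule of \cite{source}. Our only change is that \emph{each pulse arrives after an arbitrary delay in $[0,d]$}. The initial timers are arbitrary, and no pulse is initially in transit. We call this system $\mathcal H_d$.

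The \emph{delay margin} $d_{\max}(\kappa)$ of $\mathcal G$ is the supremum of those $d$ for which $\bm q(t)\to\bm q^\star$ along every solution of $\mathcal H_d$, for every game satisfying Assumption \ref{ass}. We will compare it with
\begin{equation}\label{dstar}
d^\star=\frac{2m\Theta}{\Gamma\kappa^3},\qquad
\Theta=\frac{r^3}{2}\Big(\frac1{T_0^2}-\frac1{T^2}\Big),\qquad
\Gamma=\frac1r\Big(\frac{T^{1+\sigma}}{T_0^{\sigma}}-\frac{T_0^{1+\sigma}}{T^{\sigma}}\Big).
\end{equation}
This is \eqref{headline} for $\sigma=1$, and equals $mr^4(T+T_0)/(T^2T_0^2\kappa^3)$ for $\sigma=0$.

\begin{remark}
The intuition for \eqref{dstar} is as follows. The variable $\bm p$ rotates at a frequency of order $\kappa$, and is damped only through its running average $\bm q$. It loses a fraction $m\Theta/\kappa^2$ of its amplitude per period. While one team has restarted and the other has not, their gains differ, and the rotation becomes a shear. This can add a fraction $\Gamma\kappa d/2$.
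\end{remark}

\section{DISTRIBUTED RESTARTING WITH DELAYED PULSES}

Throughout, $C$ and the constants in $\mathcal O(\cdot)$ depend only on the weighted graph $\mathcal G$ and on $m,\ell,r,T_0,T,\rho_k$. They do not depend on $\kappa,d,p_1,p_2$, the game, or the solution. We assume that $\kappa$ exceeds such a constant and that $d\le2d^\star$, so that $d=\mathcal O(\kappa^{-3})$.

\subsection{Timers under Delayed Pulses}

The timers need not synchronize exactly, but they organize into rounds. The next lemma extends the fixed-time synchronization property of \cite{ochoa20,ochoa21} to small delays.

\begin{lemma}\label{lem:rounds}
Let $Nd<\min_k\min\{\rho_k,P/N-\rho_k\}$. For every solution there are times $t_0<t_1<\cdots$, with $t_0\le(N+2)(P+Nd)$ and $P\le t_{n+1}-t_n\le P+Nd$, such that in each round $[t_n,t_{n+1})$:

i) agent $k$ fires once, at a time $t_n+\delta_k$ with $0\le\delta_k\le Nd$, and $|\delta_k-\delta_l|\le d$ for neighbors $k,l$;

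ii) $\tau_k\ge T-Nd$ before this firing, and $|\tau_k-(T_0+t-t_n)|\le Nd$ after it;

iii) all jumps occur in the \emph{window} $[t_n,t_n+Nd]$.
\end{lemma}

\emph{Proof:}
Call a firing spontaneous if no pulse triggers it. Two firings of agent $k$ are at least $\rho_k>Nd$ apart. Hence a chain of firings, each triggered by the previous one, has at most $N$ members. Every pulse therefore arrives within $Nd$ of the spontaneous firing that began its chain, and consecutive spontaneous firings in the network are at most $P+Nd$ apart.

Spontaneous firings of one agent are at least $P$ apart. Among the first $N+1$ spontaneous firings, two consecutive ones are thus at least $P/N$ apart. Just before the later one, no pulse is in transit and $\tau_k\ge T_0+P/N-Nd>T_0+\rho_k$ for all $k$. Call a spontaneous firing time clean if it has no pulse in transit and all timers above their thresholds.

After a clean time $t_n$, each agent fires no later than its first received pulse. Neighbors therefore fire within $d$ of each other, and all agents fire by $t_n+(N-1)d$. None fires twice in the window, so all pulses arrive within it. The next jump is a spontaneous firing at some $t_{n+1}\in[t_n+P,t_n+P+Nd]$. At that time all timers are at least $T-Nd$, so it is clean. Taking $t_0$ to be the second clean time proves the lemma. $\hfill\square$

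\subsection{Estimates over One Round}

Let $\xi=\bm q-\bm q^\star$, $\zeta=\bm p-\bm q^\star$ and $\omega=\Pi(\bm w-\bm w^\star)$, where $\Pi$ is the orthogonal projection onto the range of $L$. Then $|\omega|\le C|L\omega|$. Put $\chi=\col\{\xi,\zeta,\omega\}$ and
$$h(\xi)=D_F(\bm q^\star+\xi,\bm q^\star)+\tfrac12\xi^\top L\xi .$$
This is the duality gap of \cite{source}. It is $m$-strongly convex, has a $C$-Lipschitz gradient, and attains its minimum $0$ at $\xi=0$.

In round $n$, let $a=(T_0+t-t_n)/r$, $b=a^2$ and $R=A/a$. We use the time $s$ given by ${\rm d}s=a\,{\rm d}t$. Primes and integrals refer to $s$, and round $n$ becomes $I_n=[s_n,s_{n+1}]$, whose length lies in $[1/C,C]$. Within a round $b'=2/r\le1$, and at its end $b$ drops by at least $(T^2-T_0^2)/r^2$. Moreover, $\Theta\le\int_{I_n}b^{-2}\le\Theta+Cd$. The flow \eqref{flow} becomes
\begin{equation}\label{sys}
b\xi'=\zeta-\xi+e_1,\qquad
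\zeta'=-K\zeta-L\omega-\nabla h(\xi)+e_2,\qquad
\omega'=L\zeta+e_3,
\end{equation}
where, with $K_R=R^{1+\sigma}KR^{-\sigma}$,
\begin{gather*}
e_1=(R^{-1}-I)(\zeta-\xi),\qquad e_2=(K-K_R)\zeta+e_4,\qquad e_3=\Pi(R-I)L\zeta,\\
e_4=(I-R)(\nabla h(\xi)+L\omega)+(K_R-RK)\xi .
\end{gather*}
The matrices $R^{\pm1}$ are bounded. By Lemma \ref{lem:rounds}, $R-I$ and $R'$ are $\mathcal O(d)$ outside the window, and so $\int_{I_n}\|R-I\|\le C\kappa^{-3}$. Since $K$ is skew-symmetric, $|(|\chi|^2)'|\le C(1+\kappa\|R-I\|)|\chi|^2$. With $\chi_n=|\chi(s_n)|$, it follows that on $I_n$
\begin{equation}\label{basic}
\frac{\chi_n}{C}\le|\chi|\le C\chi_n,\qquad
|\xi'|+|\omega'|+\frac{|\zeta'|}{\kappa}\le C\chi_n,\qquad
\int_{I_n}\Big(|e_1|+|e_3|+\frac{|e_2|}{\kappa}\Big)\le\frac{C\chi_n}{\kappa^3}.
\end{equation}

We measure all errors by
$X_n^2=|\xi(s_n)|^2+|\xi(s_{n+1})|^2+\int_{I_n}|\xi|^2$.
The next lemma shows that the decisions over a round control the whole state.

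\begin{lemma}\label{lem:obs}
For every $n$ and every $\psi\in H^1(I_n)$,
\begin{gather}
\sup_{I_n}|\chi|\le C\kappa X_n,\qquad
\int_{I_n}(|e_1|+|e_3|)\le C\kappa^{-2}X_n,\qquad
\int_{I_n}|e_2|\le C\kappa^{-1}X_n,\label{obs}\\
\Big|\int_{I_n}\ip{\zeta}{\psi}\Big|\le CX_n\|\psi\|_{H^1(I_n)},\label{test}\\
\int_{I_n}b^{-2}|\zeta|^2\ge\Theta|\zeta(s_n)|^2-C\kappa X_n^2 .\label{const}
\end{gather}
\end{lemma}

\emph{Proof:}
Assume $\chi_n>0$, and let $\theta=\kappa X_n/\chi_n+\kappa^{-2}$. Substituting $\zeta=\xi+b\xi'-e_1$ and integrating by parts gives
\begin{equation}\label{pretest}
\Big|\int_{I_n}\ip{\zeta}{\psi}\Big|\le C(X_n+\kappa^{-3}\chi_n)\|\psi\|_{H^1(I_n)} .
\end{equation}
The choice $\psi=\zeta$ yields $\int_{I_n}|\zeta|^2\le C\theta\chi_n^2$. Next let $\varphi=(s-s_n)(s_{n+1}-s)$. The second equation of \eqref{sys} gives
$$\int_{I_n}\varphi|L\omega|^2=\int_{I_n}\ip{(\varphi L\omega)'}{\zeta}+\int_{I_n}\ip{\varphi KL\omega}{\zeta}-\int_{I_n}\varphi\ip{L\omega}{\nabla h(\xi)-e_2}\le C(\sqrt\theta+\theta)\chi_n^2,$$
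where we used Cauchy--Schwarz for the first term and \eqref{pretest} for the second. Also $\int_{I_n}|\xi|^2\le C\chi_nX_n$. Thus $\chi_n^2\le C\int_{I_n}\varphi|\chi|^2\le C(\sqrt\theta+\theta)\chi_n^2$, so $\theta\ge1/C$. For large $\kappa$ this means $\chi_n\le C\kappa X_n$, and \eqref{obs} and \eqref{test} follow from \eqref{basic} and \eqref{pretest}.

Finally, let $\phi(s)=\int_s^{s_{n+1}}b^{-2}$. Then
$$\int_{I_n}b^{-2}|\zeta|^2=\phi(s_n)|\zeta(s_n)|^2-2\int_{I_n}\phi\ip{\zeta}{L\omega+\nabla h(\xi)-e_2}.$$
The last integral is $\mathcal O(\kappa X_n^2)$ by \eqref{obs} and by \eqref{test} with $\psi=\phi L\omega$. This proves \eqref{const}. $\hfill\square$

We now bound the energy that the delays inject. Distant agents may fire almost $Nd$ apart, but only the per-link bound $d$ enters the leading term.

\begin{lemma}\label{lem:pump}
For every $n$, $\ \int_{I_n}\ip{\zeta}{e_2}\le\frac12\Gamma\kappa d\,|\zeta(s_n)|^2+C\kappa^{-1}X_n^2$.
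\end{lemma}

\emph{Proof:}
In the window, $|\chi-\chi(s_n)|\le C\kappa d\chi_n\le C\kappa^{-1}X_n$, and hence $|\xi|\le CX_n$. Since $|e_4|\le C\|R-I\|(|\chi|+\kappa|\xi|)$, we get $\int_{I_n}|e_4|\le C\kappa^{-2}X_n$. So $e_4$ contributes $\mathcal O(\kappa^{-1}X_n^2)$, and it remains to bound $-\int\ip{\zeta}{K_R\zeta}$.

Outside the window, let $W=R^{-1-2\sigma}$. Then $WK_R=R^{-\sigma}KR^{-\sigma}$ is skew-symmetric, $W-I$ and $W'$ are $\mathcal O(d)$, and $\zeta'=-K_R\zeta+\mathcal O(\chi_n)$. Therefore
$$-\ip{\zeta}{K_R\zeta}=\tfrac12\ip{\zeta}{(I-W)\zeta}'+\mathcal O(d\chi_n^2),$$
and this part of the integral is $\mathcal O(d\chi_n^2)=\mathcal O(\kappa^{-1}X_n^2)$.

In the window, put $c_{kl}=a_k^{1+\sigma}a_l^{-\sigma}$. Then
$$\ip{\zeta}{K_R\zeta}\,{\rm d}s=\sum_{i\in\mathcal V_1,\,j\in\mathcal V_2}(c_{ij}-c_{ji})\,\zeta_i^\top H_{ij}\zeta_j\,{\rm d}t .$$
Up to $\mathcal O(d)$, the difference $c_{ij}-c_{ji}$ equals $\Gamma$ when only $j$ has fired, $-\Gamma$ when only $i$ has fired, and $0$ otherwise. Its integral in $t$ is $\Gamma(\delta_i-\delta_j)+\mathcal O(d^2)$. Freezing $\zeta$ at $s_n$ and dropping the $\mathcal O(d^2)$ term costs $\mathcal O(\kappa^{-2}X_n^2)$. By Lemmas \ref{lem:bern} and \ref{lem:rounds}, what remains is at most $\frac12\Gamma\kappa d|\zeta(s_n)|^2$ in absolute value. $\hfill\square$

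\subsection{Main Results}

We first show that delays below $d^\star$ are harmless on every network.

\begin{theorem}\label{thm:stable}
There is a constant $C_1$ such that the following holds under Assumption \ref{ass}. If $0\le d\le(1-C_1\kappa^{-1/2})d^\star$, then every solution of $\mathcal H_d$ satisfies
$$|\chi(t)|^2\le\Xi\,e^{-(t-t_0)/\Xi}\,|\chi(t_0)|^2\quad\text{for }t\ge t_0,\qquad \Xi=\frac{C_1\kappa^2}{1-d/d^\star},$$
with $t_0$ as in Lemma \ref{lem:rounds}. In particular, $\bm q(t)\to\bm q^\star$ exponentially.
\end{theorem}

\emph{Proof:}
The hypothesis forces $\kappa\ge C_1^2$, so $\kappa$ may be assumed large. Fix $M\ge1$, let $I=[s_0,s_M]$, and define
$$Y^2=\chi_0^2+\sum_{n<M}X_n^2,\qquad E=\kappa^{-2}\sum_{n<M}|\zeta(s_n)|^2,\qquad J=\int_I\ip{\nabla h(\xi)}{\zeta-\hat\zeta},$$
where the hat denotes the filter \eqref{filter}. No constant below depends on $M$. We bound $J$ from both sides. By \eqref{obs}, $E\le CY^2$. By Lemma \ref{lem:pump} and \eqref{dstar},
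\begin{equation}\label{pumpsum}
\int_I\ip{\zeta}{e_2}\le m\Theta\frac{d}{d^\star}E+C\kappa^{-1}Y^2 .
\end{equation}

\emph{Step 1: a coarse bound.}
We use the Lyapunov function of \cite{source}, $V=\frac12|\zeta|^2+\frac12|\omega|^2+bh(\xi)$. Since $b'\le1$ and $h(\xi)-\ip{\nabla h(\xi)}{\xi}\le-\frac m2|\xi|^2$,
$$V'\le-\tfrac m2|\xi|^2+\ip{\nabla h(\xi)}{e_1}+\ip{\zeta}{e_2}+\ip{\omega}{e_3}.$$
At $s_{n+1}$, $V$ drops by at least $|\xi(s_{n+1})|^2/C$. Summing, and using \eqref{obs} and \eqref{pumpsum}, gives $\chi_M^2+Y^2\le C(\chi_0^2+E+\kappa^{-1}Y^2)$. The last term can be absorbed, and the same bound holds for every smaller $M$. Hence
\begin{equation}\label{coarse}
Y^2\le C(\chi_0^2+E),\qquad \sup_I|\chi|\le CY .
\end{equation}

\emph{Step 2: the filtered signals.}
Summing over the rounds, we have for $\psi\in H^1(I)$
\begin{equation}\label{test2}
\Big|\int_I\ip{\zeta}{\psi}\Big|\le CY\|\psi\|_{H^1},\qquad \sum_{n<M}\sup_{I_n}|\psi|^2\le C\|\psi\|_{H^1}^2 .
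\end{equation}
Apply \eqref{filter1} to $\zeta$, $\xi$ and $\omega$. Bound its right side by \eqref{test2} for $\zeta$, and by Cauchy--Schwarz for $\xi$ and $\omega$. Together with $\kappa\hat\xi''=\hat\xi-\xi$, this gives
\begin{equation}\label{hats}
\|\hat\zeta\|_{H^1}+\|\hat\xi\|_{H^1}\le CY,\qquad
\|\hat\zeta'\|_{L^2}+\|\hat\xi'\|_{H^1}\le C\kappa^{-1/2}Y,\qquad
\|\hat\omega\|_{H^1}\le C\kappa Y .
\end{equation}

\emph{Step 3: an upper bound for $J$.}
Apply \eqref{filter2} with $\varphi=\col\{\zeta,\omega\}$ and $S=[K,L;-L,0]$. By \eqref{sys},
$$J\le\tfrac12\chi_0^2+\int_I\ip{e_2}{\zeta-\hat\zeta}+\int_I\ip{e_3}{\omega-\hat\omega}.$$
The terms with $\hat\zeta$, $\omega$ and $\hat\omega$ are $\mathcal O(\kappa^{-1}Y^2)$ by \eqref{obs}, \eqref{test2} and \eqref{hats}. With \eqref{pumpsum},
\begin{equation}\label{upper}
J\le m\Theta\frac{d}{d^\star}E+\tfrac12\chi_0^2+C\kappa^{-1}Y^2 .
\end{equation}

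\emph{Step 4: the nonlinear part of $J$.}
Write $h(\xi)=h_1(\xi)+\frac{m}{2\kappa^2}|K\xi|^2$. Since $\|K\|\le\kappa$, the function $h_1$ is convex. Its gradient is $C$-Lipschitz and vanishes at $0$. Accordingly, $J=J_1+m\kappa^{-2}J_2$, where
$$J_1=\int_I\ip{\nabla h_1(\xi)}{\zeta-\hat\zeta},\qquad J_2=\int_I\ip{K\xi}{K(\zeta-\hat\zeta)} .$$
The function $G=\nabla h_1(\hat\zeta)$ is Lipschitz in $s$ with $G(s_0)=0$. Almost everywhere, $|G'|\le C|\hat\zeta'|$, and $\ip{G'}{\hat\zeta'}\ge0$ by convexity. Thus $\int_I\ip{G}{\zeta-\hat\zeta}=\kappa\int_I\ip{G'}{\hat\zeta'}\ge0$.

Let $D=D_{h_1}(\xi,\hat\zeta)$, so that $D'=\ip{\nabla h_1(\xi)-G}{\xi'}-\ip{G'}{\xi-\hat\zeta}$. Since $\zeta-\hat\zeta=\xi-\hat\zeta+b\xi'-e_1$,
$$J_1\ge\int_I(D+bD')+\int_Ib\ip{G'}{\xi-\hat\zeta}-\int_I\ip{\nabla h_1(\xi)-G}{e_1}.$$
The first integral is at least $-b(s_0)D(s_0)$, because $D\ge0$, $b'\le1$, and $b$ only jumps down. The other two are bounded by \eqref{hats} and \eqref{obs}. We obtain
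\begin{equation}\label{J1}
J_1\ge-C\chi_0^2-C\kappa^{-1/2}Y^2 .
\end{equation}

\emph{Step 5: the quadratic part of $J$.}
By self-adjointness of the filter and \eqref{sys},
$$J_2=\int_I\ip{K(\xi-\hat\xi)}{K\zeta}=-\int_I\ip{K(\xi-\hat\xi)}{\zeta'+L\omega+\nabla h(\xi)-e_2}.$$
The terms with $\nabla h$ and $e_2$ are $\mathcal O(\kappa Y^2)$. Since $\xi-\hat\xi=-\kappa\hat\xi''$, the term with $L\omega$ equals
$$-\kappa\ip{K\hat\xi'(s_0)}{L\omega(s_0)}-\kappa\int_I\ip{K\hat\xi'}{L(L\zeta+e_3)},$$
which is $\mathcal O(\kappa^{3/2}Y^2)$ by \eqref{obs}, \eqref{test2} and \eqref{hats}. Integrate the term with $\zeta'$ by parts on $I$. The boundary terms are $\mathcal O(\kappa Y^2)$ by \eqref{coarse} and \eqref{hats}, and $\int_I\ip{K\hat\xi'}{\zeta}=\mathcal O(\kappa^{1/2}Y^2)$ by \eqref{test2}. So $J_2=\int_I\ip{K\xi'}{\zeta}+\mathcal O(\kappa^{3/2}Y^2)$.

Let $\simeq$ denote equality up to $\mathcal O(\kappa Y^2)$. Then
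$$\int_I\ip{K\xi'}{\zeta}\simeq\int_I\frac{\ip{\xi}{K\zeta}}{b}\simeq-\int_I\frac{\ip{\xi}{\zeta'}}{b}\simeq\int_I\frac{\ip{\xi'}{\zeta}}{b}\simeq\int_I\frac{|\zeta|^2}{b^2}.$$
The four steps use, in order, the first equation of \eqref{sys} with $\ip{K\zeta}{\zeta}=0$, the second equation, integration by parts on each $I_n$, and the first equation again. Every error is controlled by \eqref{obs}. By \eqref{const}, $J_2\ge\Theta\kappa^2E-C\kappa^{3/2}Y^2$. With \eqref{J1},
\begin{equation}\label{lower}
J\ge m\Theta E-C\chi_0^2-C\kappa^{-1/2}Y^2 .
\end{equation}

\emph{Step 6: conclusion.}
Let $\eta=1-d/d^\star$. By \eqref{upper}, \eqref{lower} and \eqref{coarse}, $m\Theta\eta E\le C\chi_0^2+C\kappa^{-1/2}E$. For large $C_1$, this gives $E\le C\chi_0^2/\eta$. Hence $\sum_{n<M}\chi_n^2\le C\kappa^2Y^2\le Q\chi_0^2$ with $Q=C\kappa^2/\eta$. Let $M\to\infty$, and note that any round can serve as the initial one. The tails $\Sigma_n=\sum_{n'\ge n}\chi_{n'}^2$ then satisfy $\Sigma_n\le Q\chi_n^2$, so $\Sigma_{n+1}\le(1-1/Q)\Sigma_n$. Thus $\chi_n^2\le Q(1-1/Q)^n\chi_0^2$, and \eqref{basic} gives the claim. $\hfill\square$

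Call $\mathcal G$ \emph{matched} if $n_1=n_2$ and $\mathcal E_{\bowtie}$ contains a perfect matching, which we use to order the agents. Examples are the two-agent network and the network in \cite[Example 1]{source}. On such networks, $d^\star$ cannot be improved.

\begin{theorem}\label{thm:unstable}
Let $\mathcal G$ be matched. There is a constant $C_2$ such that, whenever $(1+C_2/\kappa)d^\star\le d\le2d^\star$, the game
$$p_1=p_2=1,\qquad f_i(x)=g_j(x)=\tfrac m2x^2,\qquad B=\beta I$$
has, for some $\beta\in(0,\kappa]$, solutions that start arbitrarily close to the equilibrium and along which $\sup_{[t_n,t_{n+1}]}|\bm q|$ grows exponentially in $n$. This holds in each of the following settings:

i) pulses between the subnetworks take exactly time $d$, and all other pulses are instantaneous;

ii) no pulses are sent, and the timers of $\mathcal V_2$ lag those of $\mathcal V_1$ by $d$.
\end{theorem}

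\emph{Proof:}
i) \emph{Step 1: the timers.}
At $t_0=0$, let the timers of $\mathcal V_1$ equal $T$ and those of $\mathcal V_2$ equal $T-d$. Then $\mathcal V_1$ fires at time $0$ and $\mathcal V_2$ at time $d$. The pulses of $\mathcal V_2$ return the timers of $\mathcal V_1$ to $T_0$ at time $2d$. At $t_1=P+d$ the initial configuration recurs with the teams exchanged. The lag therefore persists and alternates in sign, and all rounds have the properties in Lemma \ref{lem:rounds}.

\emph{Step 2: a normal form.}
The states with $\bm w=0$ and consensus within each team form an invariant subspace. On it we use the complex coordinates $\xi=x+\ii y$ and $\zeta=u+\ii v$, where $x,y,u,v$ are the common values. For $\beta=\kappa-\mathcal O(1)$, \eqref{sys} becomes
$$b\xi'=\zeta-\xi+e_1,\qquad \zeta'=\ii\beta\zeta-m\xi+e_2,\qquad e_2=\ii\beta(c_+\zeta+c_-\bar\zeta)+e_4 .$$
Here $c_+=(c_{12}+c_{21})/(2a)-1$ and $c_-=(c_{21}-c_{12})/(2a)$, with $c_{kl}$ as in Lemma \ref{lem:pump} and indices now referring to the teams. Note that $\int_{I_n}|c_\pm|\le Cd$. Define
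$$z=\zeta+\alpha\xi,\qquad \alpha=\frac{\ii m}{\beta}-\frac{m}{\beta^2b},\qquad z_n=z(s_n^+),\qquad \varepsilon_n=\frac{|\xi(s_n)|}{\kappa^2}+\frac{|z_n|}{\kappa^3}.$$

The function $\vartheta=\xi-\zeta/(\ii\beta b)$ satisfies $\int_{I_n}|\vartheta'+\vartheta/b|\le C\chi_n/\kappa$, and $\exp(-\int_{I_n}b^{-1})\le(T_0/T)^r$. Hence, for a constant $\theta<1$,
\begin{equation}\label{xi}
\sup_{I_n}|\xi|\le C\kappa^2\varepsilon_n,\qquad |\xi(s_{n+1})|\le\theta|\xi(s_n)|+C|z_n|/\kappa .
\end{equation}
In particular, $\int_{I_n}|e_4|\le C\varepsilon_n$. Differentiation gives
$$z'=\Big(\ii\beta+\frac\alpha b\Big)z+\Big(\alpha'-m-\ii\beta\alpha-\frac{\alpha+\alpha^2}{b}\Big)\xi+e_2+\frac\alpha be_1,$$
and the coefficient of $\xi$ is $\mathcal O(\kappa^{-2})$ by the choice of $\alpha$. Therefore
\begin{equation}\label{normal}
z'=\Lambda'z+\ii\beta c_-\bar z+e_5,\qquad \Lambda(s)=\int_{s_n}^s\Big(\ii\beta(1+c_+)+\frac\alpha b\Big),\qquad \int_{I_n}|e_5|\le C\varepsilon_n .
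\end{equation}

\emph{Step 3: the return map.}
Both ${\rm Re}\,\Lambda$ and $\beta\int_{I_n}|c_-|$ are $\mathcal O(\kappa^{-2})$, and the jump of $b$ changes $z$ by $\mathcal O(\varepsilon_n)$. One iteration of the variation-of-constants formula in \eqref{normal} yields
$$z_{n+1}=e^{\Lambda(s_{n+1})}\Big(z_n+\ii\beta\bar z_n\int_{I_n}c_-e^{-2\ii\,{\rm Im}\,\Lambda}\Big)+\mathcal O(\varepsilon_n).$$
For $t\le t_n+2d$ we have ${\rm Im}\,\Lambda=\mathcal O(\kappa^{-2})$, and $c_-$ integrates to $(-1)^n\Gamma d/2+\mathcal O(d^2)$. On the rest of the round, $c_\pm$ and $c_\pm'$ are $\mathcal O(d)$, ${\rm Im}\,\Lambda'\ge\beta/2$ and ${\rm Im}\,\Lambda''=\mathcal O(1)$. Integration by parts bounds that part of the integral by $\mathcal O(d/\kappa)$.

The number $\Lambda(s_{n+1})$ is the same in every round. Its real part is $-\epsilon+\mathcal O(\kappa^{-3})$, where $\epsilon=m\Theta/\kappa^2$. Its imaginary part is $\beta S_1+S_2/\beta$, where $S_1,S_2\in[1/C,C]$ do not depend on $\beta$. So we can choose $\beta\in[\kappa-C,\kappa]$ to make it equal to $\pi/2$ modulo $2\pi$. Since $\Gamma\kappa d/2=\epsilon d/d^\star$,
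\begin{equation}\label{return}
z_{n+1}=\ii\Big((1-\epsilon)z_n+(-1)^n\,\ii\,\epsilon\frac{d}{d^\star}\bar z_n\Big)+\mathcal O(\varepsilon_n).
\end{equation}
Writing $z_n=\ii^ne^{\ii\pi/4}(z_n^++\ii z_n^-)$ with real $z_n^\pm$, we obtain
\begin{equation}\label{diag}
z_{n+1}^\pm=\Big(1-\epsilon\pm\epsilon\frac{d}{d^\star}\Big)z_n^\pm+\mathcal O(\varepsilon_n).
\end{equation}

\emph{Step 4: growth.}
Let $\eta=d/d^\star-1$ and $\Psi_n=|z_n^+|-|z_n^-|-C_3\kappa^{-2}|\xi(s_n)|$. By \eqref{xi} and \eqref{diag},
$$\Psi_{n+1}\ge\Big(1+\epsilon\eta-\frac{C(1+C_3)}{\kappa^3}\Big)|z_n^+|-\Big(1-\epsilon+\frac{C(1+C_3)}{\kappa^3}\Big)|z_n^-|-\frac{\theta C_3+C}{\kappa^2}|\xi(s_n)| .$$
Take $C_3=C/(1-\theta)$, and then take $C_2$ large. Since $C_2/\kappa\le\eta\le1$, we get $\Psi_{n+1}\ge\Psi_n+\frac12\epsilon\eta|z_n^+|\ge(1+\frac12\epsilon\eta)\Psi_n$. Every initial state with $x=y=u=v\ne0$ has $\Psi_0>0$. So $\chi_n$ grows exponentially, and by \eqref{obs} so does $\sup_{I_n}|\xi|$.

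ii) Now $t_n=nP$, and $\mathcal V_1$ fires first in every round, so the factor $(-1)^n$ disappears. Choose $\beta$ with ${\rm Im}\,\Lambda(s_{n+1})\in2\pi\mathbb Z$, which removes the leading factor $\ii$ in \eqref{return}. Then \eqref{diag} holds for $z_n=e^{\ii\pi/4}(z_n^++\ii z_n^-)$, and Step 4 is unchanged. $\hfill\square$

The two theorems give the margin.

\begin{corollary}
On every network, $d_{\max}(\kappa)\ge(1-C_1\kappa^{-1/2})d^\star$. On every matched network,
$$\lim_{\kappa\to\infty}\kappa^3d_{\max}(\kappa)=2m\Theta/\Gamma .$$
In particular, no choice of $r,T_0,T$ tolerates a fixed positive delay on all strongly convex games.
\end{corollary}

\begin{example}
For $\sigma=1$, $r=2$, $T_0=1$, $T=10$ and $m=1$, we have $d^\star=176/(1110\kappa^3)\approx0.16\,\kappa^{-3}$. The restart period is $9$, and the fastest rotation has period about $1.26\,\kappa^{-1}$. The critical delay is asymptotically negligible compared with both.
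\end{example}

\begin{remark}
Theorem \ref{thm:unstable} is consistent with the structural robustness in \cite{source}, where the game is fixed before the perturbation is made small. The divergent games are resonant, and other games may tolerate longer delays. If there are constraint sets, handled by Euclidean projections, and the NE is interior, then the flow agrees with \eqref{flow} near the equilibrium. In that case Theorem \ref{thm:stable} holds locally, and Theorem \ref{thm:unstable} shows that the equilibrium is unstable.
\end{remark}

The constant $\Gamma$ comes from the jump of the gain $A$ in the equation for $\bm p$, and this jump can be avoided. Time rescaling does not change the orbits of an accelerated flow \cite{wibisono}, so the agents can run the algorithm directly in the time $s$. Let team $l$ share a timer $\tau^l$, put $a_0=(T+T_0)/(2r)$ and $b_l=[T_0^2+(T+T_0)(\tau^l-T_0)]/r^2$, and consider
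\begin{equation}\label{cure}
\dot{\bm q}=a_0\,{\rm diag}\{b_1I,b_2I\}^{-1}(\bm p-\bm q),\qquad
\dot{\bm p}=-a_0\big[\nabla F(\bm q)+L\bm q+L\bm w+K\bm p\big],\qquad
\dot{\bm w}=a_0L\bm p .
\end{equation}

\begin{proposition}
Let Assumption \ref{ass} hold, with any $\kappa$. If all timers start at $T_0$ and reset together at $T$, then \eqref{cure} and \eqref{flow}, started from the same state, agree at every reset time. If instead $\tau^1,\tau^2\in[T_0,T]$ are reset to $T_0$ at arbitrary, unrelated, locally finite sets of times, then $\bm q(t)\to\bm q^\star$ along every solution of \eqref{cure}.
\end{proposition}

\emph{Proof:}
With a common timer, \eqref{cure} in the time $a_0t$ and \eqref{flow} in the time $s$ are the same system, with $b'=2/r$ and rounds of length $a_0P$. This proves the first claim. For the second, split $h(\xi)=h^1(\bm x-\bm x^\star)+h^2(\bm y-\bm y^\star)$ into the nonnegative parts of the two teams, and let $V=\frac12|\zeta|^2+\frac12|\omega|^2+b_1h^1+b_2h^2$. Since $\dot b_l\le a_0$, we have $\dot V\le-\frac12a_0m|\xi|^2$, and no reset increases $V$. Thus $\chi$ and $\dot\xi$ are bounded and $\xi\in L^2$, which implies $\xi\to0$. $\hfill\square$

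\section{CONCLUDING REMARKS}

We determined the delay margin of distributed restarting in subnetwork bilinear zero-sum games, including its leading constant. It decays as the inverse cube of the coupling strength, and its leading term is the same on all matched networks, for all dimensions and all Lipschitz constants. Two algorithms that agree at every nominal reset can differ completely in their tolerance of timing errors. Our results are asymptotic in $\kappa$, and the lower-order terms depend on the network. Exact margins for unmatched networks, and global margins for general mirror maps, remain open.

\begin{thebibliography}{99}
\bibitem{gharesifard} B. Gharesifard and J. Cort\'es, ``Distributed convergence to Nash equilibria in two-network zero-sum games,'' \emph{Automatica}, vol. 49, 2013.
\bibitem{lizeng} W. Li, X. Zeng, and L. Pavel, ``Primal-dual accelerated mirror-descent method for constrained bilinear saddle-point problems,'' arXiv:2409.18285.
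\bibitem{hefang} X. He and Y.-P. Fang, ``Fast primal-dual methods for convex-concave bilinear saddle point problems: Continuous-time dynamics and discrete algorithms,'' arXiv:2606.18724.
\bibitem{povedali} J. I. Poveda and N. Li, ``Inducing uniform asymptotic stability in non-autonomous accelerated optimization dynamics via hybrid regularization,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.
\bibitem{ochoa20} D. E. Ochoa, J. I. Poveda, C. A. Uribe, and N. Quijano, ``Robust optimization over networks using distributed restarting of accelerated dynamics,'' \emph{IEEE Control Systems Letters}, vol. 5, 2021.
\bibitem{ochoa21} D. E. Ochoa and J. I. Poveda, ``Momentum-based Nash set seeking over networks via multi-time scale hybrid dynamic inclusions,'' arXiv:2110.07269.
\bibitem{source} W. Li, L. Pavel, and A. A. Malikopoulos, ``Robust accelerated dynamics for subnetwork bilinear zero-sum games with distributed restarting,'' arXiv:2504.16835.
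\bibitem{javed} M. U. Javed, J. I. Poveda, and X. Chen, ``Scalable resetting algorithms for synchronization of pulse-coupled oscillators over rooted directed graphs,'' arXiv:2006.11856.
\bibitem{nishimura} J. Nishimura and E. J. Friedman, ``Robust convergence in pulse coupled oscillators with delays,'' arXiv:1105.3514.
\bibitem{fujimoto26} Y. Fujimoto, K. Abe, and K. Ariu, ``Linear convergence in games with delayed feedback via extra prediction,'' arXiv:2602.17486.
\bibitem{dream} M. G\"urb\"uzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, ``DREAM: Delay-resistant acceleration with momentum,'' arXiv:2610.37444.
\bibitem{fujimoto24} Y. Fujimoto, K. Ariu, and K. Abe, ``Synchronization in learning in periodic zero-sum games triggers divergence from Nash equilibrium,'' arXiv:2408.10595.
\bibitem{baelde} M. Baelde, ``Parametric resonance in primal-dual learning for slowly non-stationary constrained MDPs,'' arXiv:2610.23788.
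\bibitem{ochoa25} D. E. Ochoa, M. Abdelgalil, and J. I. Poveda, ``On the instability of Nesterov's ODE under non-conservative vector fields,'' arXiv:2501.13244.
\bibitem{boas} R. P. Boas, \emph{Entire Functions}. Academic Press, 1954.
\bibitem{klotz} K. Gr\"ochenig and A. Klotz, ``Noncommutative approximation: Inverse-closed subalgebras and off-diagonal decay of matrices,'' \emph{Constructive Approximation}, vol. 32, 2010.
\bibitem{zames} G. Zames and P. L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol. 6, 1968.
\bibitem{wibisono} A. Wibisono, A. C. Wilson, and M. I. Jordan, ``A variational perspective on accelerated methods in optimization,'' \emph{Proc. Natl. Acad. Sci.}, vol. 113, 2016.
\end{thebibliography}

\end{document}
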